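\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cl}{\xrightarrow{\mathcal{L}}}
\newcommand{\cp}{\xrightarrow{p}}
\DeclareMathOperator{\diag}{diag}

\title[Heavy-tailed diffusion with Markovian switching]{Optimal drift estimation for heavy-tailed Ornstein--Uhlenbeck diffusion with Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M05, 62F12; Secondary 60J60, 60F05}
\keywords{Gaussian quasi-likelihood, heavy tails, local asymptotic mixed normality, Markovian switching, minimax lower bound}

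\begin{document}

\begin{abstract}
We study a stationary one-dimensional Ornstein--Uhlenbeck process with Markovian switching, observed with step $h$ up to time $T=nh\to\infty$. Its drift coefficients are distinct and include a repelling one, so the invariant law has a power tail of some index $\kappa$. For $\kappa<2$ and $h$ with a finite limit, we prove local asymptotic mixed normality for the drift at rate $T^{1/\kappa}$. The information has a stable law and is the same whether or not the regimes are observed. An explicit estimator attains the resulting minimax bound from the positions alone, while no estimator has this rate locally uniformly if $h\to\infty$. We also show that the Studentized Gaussian quasi-likelihood estimator is asymptotically standard normal for all designs with $nh^2\to0$ if and only if $\kappa\ge1$, and that its volatility part is consistent for all of them if and only if $\kappa\ge2/3$.
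\end{abstract}

\maketitle

\section{Introduction}

We ask how accurately a switching diffusion can be estimated when the switching itself creates heavy tails. A diffusion with Markovian switching can be ergodic although one of its regimes pushes the state away from the origin. The basic example is
\begin{equation}\label{eq:model}
dX_t=-\beta_{Z_t}X_t\,dt+\sigma_{Z_t}\,dw_t,
\end{equation}
where $Z$ is a finite Markov chain and $w$ is an independent Wiener process. This process is ergodic when $\beta_{Z_t}$ has a positive stationary mean \cite{GIY}. If in addition some $\beta_i$ is negative, the invariant law has a power tail, whose index $\kappa$ can be any positive number \cite{dSY,BGM}.

Cheng and Masuda \cite{CM} considered ergodic switching diffusions with $(X,Z)$ observed at the times $t_j=jh$, $j\le n$, where $T=nh\to\infty$ and $nh^2\to0$. Assuming that the invariant law has all moments, they proved asymptotic normality of the Gaussian quasi-maximum likelihood estimator (GQMLE), at rate $\sqrt T$ for the drift. Their main example is \eqref{eq:model} with all $\beta_i>0$. Cheng extended the method to L\'evy noise and state-dependent switching \cite{C1}. In \cite{C2} he proved local asymptotic normality with observed and with hidden regimes, and described the information lost by hiding regimes that share a volatility. These results also assume all moments, so none of them covers \eqref{eq:model} with a repelling regime.

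We determine how far the theory of \cite{CM} can be improved for the stationary model \eqref{eq:model} with distinct $\beta_i$, at least one of them negative.
\begin{itemize}
\item If $\kappa<2$ and $h$ has a finite limit, the optimal rate for the drift is $T^{1/\kappa}$, and we find the exact local asymptotic minimax risk. When $h\to0$, a continuous record of $(X,Z)$ gives the same risk.
\item This bound is attained without observing $Z$, even if all volatilities are equal and $h$ is fixed. The rate is locally uniformly attainable if and only if $h$ stays bounded.
\item Under $nh^2\to0$, the Studentized limit theorem of \cite{CM} remains true for $\kappa\ge1$; in particular, a finite mean suffices. For $\kappa<1$ we give the exact sampling conditions for its validity. For $\kappa<2/3$ the volatility estimator can diverge.
\end{itemize}

Fast rates are familiar when the \emph{noise} has heavy tails, as in the autoregressions of \cite{DKL}. The closest result is due to Gushchin, Pavlyukevich and Ritsch \cite{GPR}. They proved local asymptotic mixed normality (LAMN) with stable information for a continuously observed Ornstein--Uhlenbeck process without switching, driven by a Brownian motion plus heavy-tailed jumps. In \eqref{eq:model} the noise is Gaussian, and the exponent of the rate depends on the parameter being estimated. Discrete sampling adds a second difficulty: a switch between two sampling times causes an error proportional to $|X|$, so the most informative observations are also the most contaminated. A related failure of least squares, for an autoregression with independent random coefficients, was found in \cite{JL}.

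Several of our tools are borrowed. Stable limits for dependent sums are classical \cite{DH}, and our proof uses a Laplace-transform version of the telescoping argument in \cite{BJMW}. We identify the mixed normal limit by a change of measure, in the spirit of \cite{Jeg}. Passing from a larger experiment to a smaller one by recovering its central sequence follows \cite{LY,GG}.

Section \ref{sec:setup} fixes the model, and Section \ref{sec:lower} states the lower bounds. The efficient estimator is constructed in Section \ref{sec:est}, and the GQMLE is treated in Section \ref{sec:gq}. Section \ref{sec:proofs} contains the proofs.

\section{Model setup}\label{sec:setup}

Let $(Z_t)_{t\in\mathbb R}$ be a stationary Markov chain on $S=\{1,\dots,N\}$ with generator $Q=(q_{ik})$ and marginal law $\pi$. Let $w$ be an independent two-sided Wiener process. The following assumption is in force throughout.

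\begin{assumption}\label{ass}
All states of $Z$ communicate, $\sigma_i>0$ for all $i$, and
\[
\beta_1<\beta_2<\dots<\beta_N,\qquad \beta_1<0<\sum_{i\in S}\pi_i\beta_i .
\]
The process $X$ is the stationary solution of \eqref{eq:model}, namely
\[
X_t=\int_{-\infty}^t\Phi_{s,t}\,\sigma_{Z_s}\,dw_s,\qquad
\Phi_{s,t}:=\exp\Big(-\int_s^t\beta_{Z_r}\,dr\Big).
\]
\end{assumption}

We write $\PP_b$ for the stationary law with drift vector $b$ and the same $(\sigma,Q)$, and $\PP=\PP_\beta$. The symbols $\E_i$ and $\E_{x,i}$ refer to the initial conditions $Z_0=i$ and $(X_0,Z_0)=(x,i)$. By the ergodic theorem, $\Phi_{0,t}$ and $\Phi_{-t,0}$ decay exponentially almost surely.

We use two published facts. Let $\Lambda(p)$ be the largest real eigenvalue of $Q-p\diag(\beta)$. By \cite[Propositions 4.1 and 4.2]{BGM}, $\Lambda$ has a unique positive zero $\kappa$, it is negative on $(0,\kappa)$, and
\begin{equation}\label{eq:FK}
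\E_i\Phi_{0,t}^p\le C_pe^{\Lambda(p)t}\qquad(p>0,\ t\ge0).
\end{equation}
Moreover, there are constants $c_i\in(0,\infty)$ with
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^\kappa\,\PP(|X_0|>x,\ Z_0=i)=c_i .
\end{equation}
This is \cite[Theorem 2]{dSY} in its regime-wise form, which is equation (16) of that paper combined with \cite[Lemma 9.3]{Gol}. Thus the model meets the smoothness, ergodicity and identifiability conditions of \cite{CM}, but not the moment condition.

The sampling times are $t_j=jh$, $0\le j\le n$, with $h=h_n$. We always assume $T=nh\to\infty$. Put $x_j=X_{t_j}$, $z_j=Z_{t_j}$ and
\[
a=a_n:=\begin{cases}T^{1/\kappa},&\kappa<2,\\ \sqrt{T\log T},&\kappa=2,\\ \sqrt T,&\kappa>2.\end{cases}
\]
We compare three sets of data:
\[
\mathcal O_n^X=\sigma(x_j:j\le n),\quad
\mathcal O_n^{X,Z}=\sigma(x_j,z_j:j\le n),\quad
\mathcal O_n^{c}=\sigma(X_t,Z_t:0\le t\le T).
\]

\section{Lower bounds for the drift}\label{sec:lower}

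Let $\kappa<2$ and $h\to\bar h\in[0,\infty)$. We first describe the limiting information. If $\bar h=0$, set
\[
\bar e_{1,i}=I_{\{Z_0=i\}},\qquad W_i=\int_0^\infty\Phi_{0,t}^2I_{\{Z_t=i\}}\,dt .
\]
If $\bar h>0$, let $\bar e_{j,i}$ be the indicator that $Z\equiv i$ on $[(j-1)\bar h,j\bar h]$, let $\upsilon$ be an independent uniform variable on $(0,1)$, and set
\[
W_i=\bar h\Big(\upsilon\,\bar e_{1,i}+\sum_{j\ge2}\Phi_{0,(j-1)\bar h}^2\,\bar e_{j,i}\Big).
\]
Lemma \ref{lem:stable} shows that there is a $\kappa/2$-stable vector $J\in(0,\infty)^N$ with $\E e^{-\lambda\cdot J}=e^{-\Psi(\lambda)}$ for $\lambda\in[0,\infty)^N$, where
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\frac\kappa2\,\Gamma\Big(1-\frac\kappa2\Big)\sum_{i:\lambda_i>0}c_i\lambda_i\,
\E_i\big[\bar e_{1,i}\,(\lambda\cdot W)^{\kappa/2-1}\big].
\end{equation}
Define
\[
\I=\I(\bar h):=\diag(\omega_1^2J_1,\dots,\omega_N^2J_N),\qquad
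\omega_i:=\frac1{\sigma_i}\Big(\frac{2\beta_i\bar h}{e^{2\beta_i\bar h}-1}\Big)^{1/2},
\]
with $\omega_i=1/\sigma_i$ when $\beta_i\bar h=0$. Let $\zeta\sim N(0,I_N)$ be independent of $J$.

\begin{theorem}\label{thm:lamn}
Suppose that Assumption \ref{ass} holds, $\kappa<2$ and $h\to\bar h\in[0,\infty)$. There are $\mathcal O_n^X$-measurable pairs $(\Delta_n,\I_n)\cl(\I^{1/2}\zeta,\I)$ such that, for every bounded sequence $(u_n)$ in $\mathbb R^N$,
\begin{equation}\label{eq:lamn}
\log\frac{d\PP_{\beta+u_n/a}}{d\PP_\beta}\Big|_{\mathcal O_n}
=u_n^\top\Delta_n-\frac12u_n^\top\I_nu_n+o_p(1)
\end{equation}
both for $\mathcal O_n=\mathcal O_n^X$ and for $\mathcal O_n=\mathcal O_n^{X,Z}$. If $\bar h=0$, it also holds for $\mathcal O_n=\mathcal O_n^c$.
\end{theorem}

Fix a bounded, continuous, nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$. The local asymptotic risk of a sequence of estimators $\beta_n'$ is
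\[
\mathcal R(\beta'):=\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|u|\le K}
\E_{\beta+u/a}\,\ell\big(a\,|\beta_n'-\beta-u/a|\big).
\]

\begin{corollary}\label{cor:minimax}
In each experiment of Theorem \ref{thm:lamn}, every sequence of estimators satisfies
$\mathcal R(\beta')\ge\E\,\ell(|\I^{-1/2}\zeta|)$, even if $\sigma$ and $Q$ are known.
\end{corollary}

A growing step destroys the rate $T^{1/\kappa}$, however slowly it grows.

\begin{theorem}\label{thm:sparse}
Suppose that Assumption \ref{ass} holds, $\kappa<2$ and $h\to\infty$. For every bounded sequence $(u_n)$, the total variation distance between $\PP_{\beta+u_n/a}$ and $\PP_\beta$ on $\mathcal O_n^{X,Z}$ tends to zero. Consequently $\mathcal R(\beta')=\sup\ell$ for all $\mathcal O_n^{X,Z}$-measurable estimators.
\end{theorem}

\section{Efficient estimation without the regimes}\label{sec:est}

When $|x_{j-1}|$ is large, the ratio $x_j/x_{j-1}$ is close to $\Phi_{t_{j-1},t_j}$. This variable equals $e^{-\beta_ih}$ if the chain stays in state $i$, and it has a density if a switch occurs. The intervals without a switch can therefore be recognized by their nearly repeated ratios.

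\begin{enumerate}
\item Keep every $k$-th observation, where $k=\lceil1/(h\log T)\rceil$. In the next steps, $x_j$, $h$ and $n$ refer to the thinned sample.
\item Let $\vartheta$ be the largest integer power of $2$ not exceeding
$(h\sum_{j=1}^nx_{j-1}^2)^{1/2}/\log T$, and put $\K=\{1\le j\le n:|x_{j-1}|>\vartheta\}$.
\item Join $j,l\in\K$ if $|x_j/x_{j-1}-x_l/x_{l-1}|\le T^{-1/2}$. Discard the isolated indices. Call the remaining connected components $C_1,\dots,C_{\tilde N}$, in decreasing order of their ratios.
\item Put
\begin{gather*}
\tilde A_i=\frac{\sum_{j\in C_i}x_{j-1}x_j}{\sum_{j\in C_i}x_{j-1}^2},\qquad
\tilde\beta_{i,n}=-\frac1h\log\tilde A_i,\\
\tilde v_i=\frac{\sum_{j\in C_i}(x_j-\tilde A_ix_{j-1})^2}{h|C_i|},\qquad
\mathrm{se}_{i,n}=\frac1{\tilde A_i}\bigg(\frac{\tilde v_i}{h\sum_{j\in C_i}x_{j-1}^2}\bigg)^{1/2}.
\end{gather*}
\end{enumerate}
The procedure uses none of $Z$, $N$, $\kappa$, $\sigma$ and $Q$. In the statements below we set $\tilde\beta_{i,n}=0$ and $\mathrm{se}_{i,n}=1$ for all $i\in S$ if $\tilde N\ne N$ or some $\tilde A_i\le0$.

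\begin{theorem}\label{thm:est}
Under the conditions of Theorem \ref{thm:lamn}, we have $\PP(\tilde N=N)\to1$,
\[
T^{1/\kappa}(\tilde\beta_n-\beta)\cl\I^{-1/2}\zeta,\qquad
\Big(\frac{\tilde\beta_{i,n}-\beta_i}{\mathrm{se}_{i,n}}\Big)_{i\in S}\cl N(0,I_N),
\]
and $\mathcal R(\tilde\beta)=\E\,\ell(|\I^{-1/2}\zeta|)$.
\end{theorem}

Applying Theorems \ref{thm:sparse} and \ref{thm:est} along subsequences, we see that for $\kappa<2$ the rate $T^{1/\kappa}$ is locally uniformly attainable exactly when $\sup_nh_n<\infty$.

\section{The range of Gaussian quasi-likelihood inference}\label{sec:gq}

Write $\sum^{(i)}$ for the sum over those $1\le j\le n$ with $z_{j-1}=i$, and $n_i$ for the number of its terms. For the model \eqref{eq:model}, the GQMLE is given in \cite[Section 3.1]{CM} by
\[
\hat\beta_{i,n}=\frac{\sum^{(i)}x_{j-1}(x_{j-1}-x_j)}{h\sum^{(i)}x_{j-1}^2},\qquad
\hat\sigma_{i,n}^2=\frac{\sum^{(i)}(x_j-x_{j-1}+h\hat\beta_{i,n}x_{j-1})^2}{hn_i}.
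\]
The limit theorem of \cite{CM}, Studentized by the empirical information, reads
\begin{equation}\label{eq:clt}
\bigg(\Big(h{\textstyle\sum^{(i)}}x_{j-1}^2\Big)^{1/2}\frac{\hat\beta_{i,n}-\beta_i}{\hat\sigma_{i,n}},\
\sqrt{2n_i}\,\frac{\hat\sigma_{i,n}-\sigma_i}{\hat\sigma_{i,n}}\bigg)_{i\in S}\cl N(0,I_{2N}).
\end{equation}

\begin{theorem}\label{thm:gq}
Suppose that Assumption \ref{ass} holds, $nh\to\infty$ and $nh^2\to0$. If $\kappa\ge1$, then \eqref{eq:clt} holds. If $\kappa<2$, then:
\begin{enumerate}
\item \eqref{eq:clt} holds if and only if $nh^{(4+2\kappa)/(4-\kappa)}\to0$.
\item $T^{1/\kappa}(\hat\beta_n-\beta)\cl\I(0)^{-1/2}\zeta$ if and only if $nh^{1+\kappa}\to0$. If $nh^{1+\kappa}\to\infty$, then $T^{1/\kappa}|\hat\beta_n-\beta|\cp\infty$.
\item For each $i$, $\hat\sigma_{i,n}\cp\sigma_i$ if and only if $nh^{(2+\kappa)/(2-\kappa)}\to0$. If this quantity tends to infinity, then $\hat\sigma_{i,n}\cp\infty$.
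\end{enumerate}
\end{theorem}

All three exponents exceed $1$. Those in (1) and (2) are below $2$ exactly when $\kappa<1$, and the one in (3) exactly when $\kappa<2/3$. This gives the two thresholds stated in the abstract.

\subsection{An example: two regimes}

For $N=2$, solving $\det(Q-\kappa\diag(\beta))=0$ gives
\[
\kappa=\frac{q_{12}}{|\beta_1|}-\frac{q_{21}}{\beta_2}.
\]
Take $\beta=(-1,2)$ and $q_{12}=q_{21}=1$, so that $\kappa=1/2$. From $X_0,X_1,\dots,X_n$ alone, the drift is estimated at rate $n^2$, and this is optimal. Now let $h=n^{-c}$ with $1/2<c<1$, the range allowed in \cite{CM}. Then \eqref{eq:clt} holds only for $c>7/10$, the estimator $\hat\beta_n$ has the efficient limit only for $c>2/3$, and both $\hat\sigma_{i,n}$ diverge for $c<3/5$.

Slower switching makes the effect stronger. The simulations in \cite{CM} use $q_{12}=q_{21}=0.01$ and $\beta=(1,2)$. Changing the sign of $\beta_1$ gives $\kappa=1/200$, and then $\hat\sigma_{i,n}\cp\infty$ whenever $1/2<c<399/401$.

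\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The positive constants $c,C$ do not depend on $n$ and may change from line to line. In this subsection $h\to\bar h<\infty$, and $\kappa$ is arbitrary unless stated otherwise. Let $\mathcal F_t=\sigma(X_s,Z_s:0\le s\le t)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(Z_s:s\ge0)$. Solving \eqref{eq:model} gives
\begin{equation}\label{eq:AR}
x_j=A_jx_{j-1}+\sqrt{hV_j}\,\xi_j,\qquad A_j=\Phi_{t_{j-1},t_j},\quad
V_j=\frac1h\int_{t_{j-1}}^{t_j}\Phi_{s,t_j}^2\sigma_{Z_s}^2\,ds .
\end{equation}
Here $\xi_j\sim N(0,1)$ is independent of $\mathcal G_{t_{j-1}}$, and $c\le A_j,V_j\le C$.

Let $e_{j,i}$ be the indicator that $Z\equiv i$ on $[t_{j-1},t_j]$, and let $s_j=1-\sum_ie_{j,i}$ indicate a switch. Then $\E[s_j\mid\mathcal F_{t_{j-1}}]\le Ch$. On $\{e_{j,i}=1\}$ we have $A_j=e^{-\beta_ih}$, and $V_j$ equals a deterministic number $v_i$ with $e^{-2\beta_ih}/v_i\to\omega_i^2$. Define
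\[
J_{n,i}=\frac h{a^2}\sum_{j=1}^ne_{j,i}x_{j-1}^2,\qquad
M_{n,i}=\frac{\sqrt h}a\sum_{j=1}^ne_{j,i}x_{j-1}\xi_j,\qquad
\Xi_{n,i}=\frac1{\sqrt n}{\sum}^{(i)}(\xi_j^2-1).
\]
Since $Z$ mixes exponentially, $n_i/n\cp\pi_i$. We often use two consequences of Lenglart's inequality. A sum of nonnegative adapted terms is $O_p(\delta_n)$ if its compensator is, and a local martingale is $O_p(\delta_n)$ if its predictable bracket is $O_p(\delta_n^2)$.

Let $\mu_{n,i}(dy)=Ty^2\,\PP(|X_0|/a\in dy,\ Z_0=i)$. Integration by parts in \eqref{eq:tail} shows that, for all $K>0$,
\begin{equation}\label{eq:mu}
\mu_{n,i}[0,K]\to\mu_i[0,K],\qquad T\,\PP(|X_0|>Ka)\le CK^{-\kappa}.
\end{equation}
Here $\mu_i(dy)=\kappa c_iy^{1-\kappa}dy$ if $\kappa<2$, $\mu_i=c_i\delta_0$ if $\kappa=2$, and $\mu_i=\E[X_0^2;Z_0=i]\,\delta_0$ if $\kappa>2$.

\begin{lemma}\label{lem:size}
The variables $\max_{j\le n}x_j^2$, $h\sum_jx_{j-1}^2$ and $\sum_js_jx_{j-1}^2$ are $O_p(a^2)$.
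\end{lemma}

\begin{proof}
For an integer $k$ and $t\in[k,k+1]$ we have $|X_t|\le C(|X_k|+B_k)$, where
$B_k=\sup_{k\le t\le k+1}|\int_k^t\Phi_{k,s}^{-1}\sigma_{Z_s}dw_s|$ satisfies $\E B_k^2\le C$. The first two variables are thus at most $C\sum_{0\le k\le T}(X_k^2+B_k^2)$. The $B_k$ contribute $O_p(T)=O_p(a^2)$. By \eqref{eq:mu}, some $|X_k|$ exceeds $Ka$ with probability at most $CK^{-\kappa}$, and $\E\sum_kX_k^2I_{\{|X_k|\le Ka\}}=O(a^2)$ for fixed $K$. This proves the first two claims. The compensator of the third sum is at most $Ch\sum_jx_{j-1}^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
We have $J_n\cl J$, where $J\in(0,\infty)^N$ almost surely. If $\kappa<2$, the Laplace exponent of $J$ is \eqref{eq:Psi}. If $\kappa\ge2$, then $J$ is deterministic.
\end{lemma}

\begin{proof}
Fix $\lambda\in[0,\infty)^N$ and $K>0$. Put
\[
\chi(y)=y^2\wedge K^2,\qquad g_j=\sum_i\lambda_ie_{j,i},\qquad f_j=hg_j\chi(x_{j-1}/a).
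\]
Let $L_m(x,i)=\E_{x,i}\exp(-\sum_{j\le m}f_j)$ and $L_m=\E L_m(X_0,Z_0)$.

\emph{Step 1: forgetting the initial condition.}
Start two solutions at $(x,i)$ and $(0,1)$ with the same Wiener process. Let the chains move independently until they meet, at time $\tau$, and together afterwards. The difference of the solutions is $x\Phi_{0,t}+D_t$, where $D$ is continuous, does not depend on $(x,n)$, and equals $D_\tau\Phi_{\tau,t}$ for $t\ge\tau$. Now $\Phi_{0,t}$ decays exponentially, and $\chi$ is Lipschitz with $\chi(0)=0$. Hence the two sums $\sum_{j\le m}f_j$ differ by at most $R(1+|x|)/a$, for a finite random variable $R$ not depending on $(x,m,n)$. Averaging also over the stationary initial law, we obtain, uniformly in $(x,i)$,
\begin{equation}\label{eq:forget}
\sup_m|L_m(x,i)-L_m|\le\varpi\big((1+|x|)/a\big)+o(1),
\end{equation}
where $\varpi$ is bounded, continuous and nondecreasing, with $\varpi(0)=0$.

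\emph{Step 2: a difference equation.}
By stationarity, $L_{m-1}=\E\exp(-\sum_{j=2}^mf_j)$. Since $1-e^{-f_1}=f_1\int_0^1e^{-sf_1}ds$,
\begin{gather}
n(L_{m-1}-L_m)=T\,\E\big[\chi(X_0/a)\,\Theta_m(X_0,Z_0)\big],\label{eq:tele}\\
\Theta_m(x,i):=\E_{x,i}\big[g_1e^{-\upsilon f_1-f_2-\dots-f_m}\big],\notag
\end{gather}
with $\upsilon$ an independent uniform variable. If $\bar h=0$, let $F(y)=\int_0^\infty\lambda_{Z_t}\chi(y\Phi_{0,t})dt$. If $\bar h>0$, let
\[
F(y)=\bar h\sum_k\lambda_k\Big(\upsilon\,\bar e_{1,k}\chi(y)+\sum_{j\ge2}\bar e_{j,k}\chi(y\Phi_{0,(j-1)\bar h})\Big).
\]
The function $\psi_i(y)=\lambda_i\E_i[\bar e_{1,i}e^{-F(y)}]$ is bounded and continuous. We claim that, along any sequences $x$ and $m\le n$ with $|x|/a\to y<\infty$ and $mh\to\infty$,
\begin{equation}\label{eq:factor}
\Theta_m(x,i)-\psi_i(y)L_m\to0.
\end{equation}

To see this, fix $r>0$ that is not a multiple of $\bar h$, and put $k=\lceil r/h\rceil$. The Markov property gives
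\[
\Theta_m(x,i)=\E_{x,i}\big[g_1e^{-\upsilon f_1-f_2-\dots-f_k}L_{m-k}(x_k,z_k)\big].
\]
Driving all solutions by the same $(Z,w)$, we have $|X_t|/a\to y\Phi_{0,t}$ locally uniformly, almost surely. Thus $g_1\to\lambda_i\bar e_{1,i}$, and $\upsilon f_1+f_2+\dots+f_k$ converges to an initial part of $F(y)$, which increases to $F(y)$ as $r\to\infty$. By \eqref{eq:mu}, $|L_{m-k}-L_m|\le k\E f_1=O(kh/T)\to0$. By \eqref{eq:forget}, replacing $L_{m-k}(x_k,z_k)$ with $L_m$ therefore costs at most $C\E_i\varpi(Cy\Phi_{0,r})+o(1)$. Letting $n\to\infty$ and then $r\to\infty$ proves \eqref{eq:factor}.

The convergence \eqref{eq:factor} is thus uniform over bounded $|x|/a$ and $\sqrt T\le mh\le T$. Inserting it in \eqref{eq:tele} and using \eqref{eq:mu}, we get
\[
L_{m-1}=\Big(1+\frac{\Psi_K}n\Big)L_m+\frac{\epsilon_{n,m}}n,\qquad
\Psi_K:=\sum_i\int\psi_i(y)\frac{\chi(y)}{y^2}\,\mu_i(dy),
\]
where $\chi(y)/y^2=1$ at $y=0$. The $\epsilon_{n,m}$ are bounded and tend to zero uniformly over $\sqrt T\le mh\le T$. Since $L_0=1$, it follows that $L_n\to e^{-\Psi_K}$.

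\emph{Step 3: removing the truncation.}
As $K\to\infty$, $F(y)$ increases to $y^2\lambda\cdot W$. On $\{\bar e_{1,i}=1\}$ we have $F(y)\ge c\lambda_i\chi(y)\upsilon'$. Here $\upsilon'=\upsilon$ if $\bar h>0$, and otherwise $\upsilon'$ is the minimum of $1$ and the first jump time. As $\E_ie^{-s\upsilon'}\le C/s$, the integrand in $\Psi_K$ is at most $C(1\wedge y^{-2})$, uniformly in $K$. Dominated convergence and the bound on $\max_jx_j^2$ in Lemma \ref{lem:size} give
\[
\E e^{-\lambda\cdot J_n}\to\exp\Big(-\sum_i\lambda_i\int\E_i\big[\bar e_{1,i}e^{-y^2\lambda\cdot W}\big]\mu_i(dy)\Big).
\]
The sequence $(J_n)$ is tight, so it converges in law.

If $\kappa\ge2$, the exponent is linear in $\lambda$ with positive coefficients. If $\kappa<2$, the identity
\[
\int_0^\infty\kappa y^{1-\kappa}e^{-sy^2}dy=\frac\kappa2\Gamma\Big(1-\frac\kappa2\Big)s^{\kappa/2-1}
\]
gives \eqref{eq:Psi}. In particular $\E e^{-sJ_i}=\exp(-c_i's^{\kappa/2})$ with $c_i'>0$, so $J_i>0$ almost surely.
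\end{proof}

For $u\in\mathbb R^N$, put $\mathcal E_n(u)=\exp(u\cdot M_n-\frac12\sum_iu_i^2J_{n,i})$.

\begin{lemma}\label{lem:mixed}
We have $(J_n,M_n,\Xi_n)\cl(J,M,\Xi)$. Given $J$, the $2N$ variables $M_i\sim N(0,J_i)$ and $\Xi_i\sim N(0,2\pi_i)$ are independent. For every bounded sequence $(u_n)$, the variables $\mathcal E_n(u_n)$ have mean one and are uniformly integrable.
\end{lemma}

\begin{proof}
Let $u=u_n$ be bounded and fix $\gamma\in\mathbb R^N$. Put
\[
b_j=\frac{\sqrt h}a\,x_{j-1}\sum_iu_ie_{j,i},\qquad
\gamma^{(j)}=\frac{\gamma_{z_{j-1}}}{\sqrt n},\qquad d_j=(1-2\gamma^{(j)})^{-1/2}.
\]
Define a probability $\PP'$ by the density
\[
\mathcal D_n=\prod_{j=1}^n\exp\Big(b_j\xi_j+\gamma^{(j)}\xi_j^2-\tfrac12d_j^2b_j^2-\log d_j\Big).
\]
It agrees with $\PP$ on $\mathcal G_0$. Under $\PP'$ we have $\xi_j=d_j^2b_j+d_j\xi_j'$, with $\xi_j'\sim N(0,1)$ independent of $\mathcal G_{t_{j-1}}$. If $\gamma=0$, then $\mathcal D_n=\mathcal E_n(u)$. In general,
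\begin{equation}\label{eq:logD}
\log\mathcal D_n=\log\mathcal E_n(u)+\gamma\cdot\Xi_n-\sum_i\gamma_i^2\frac{n_i}n+O\Big(\frac{1+|J_n|}{\sqrt n}\Big).
\end{equation}

We first show that $J_n\cl J$ under $\PP'$ too. The $\PP'$-law of $(Z,(x_j))$ is the $\PP$-law of $(Z,(x_j'))$, where
\[
x_0'=x_0,\qquad x_j'=A_j'x_{j-1}'+d_j\sqrt{hV_j}\,\xi_j .
\]
The coefficients are functions of $Z$, with $|\log(A_j'/A_j)|\le Ch/a$ and $|d_j-1|\le Cn^{-1/2}$. Set $d_0=1$. Since $a\ge\sqrt T$ and $n\ge cT$, for each $\eta>0$, all large $n$ and $0\le l\le j$,
\[
\Big|\Phi_{t_l,t_j}-d_l\prod_{k=l+1}^jA_k'\Big|\le C_\eta T^{-1/2}e^{\eta(t_j-t_l)}\Phi_{t_l,t_j}.
\]
Solving both recursions and rounding times down to integers yields
\[
\E\Big[h\sum_{j<n}(x_j-x_j')^2\Bigm|\mathcal G_0\Big]\le\frac{C(1+x_0^2)}T\,G,\qquad
G:=\sum_{0\le k\le l\le T}e^{2\eta(l-k)}\Phi_{k,l}^2 .
\]
Take $0<p<\kappa\wedge2$ and $\eta<-\Lambda(p)/p$. Subadditivity and \eqref{eq:FK} give $\E G^{p/2}\le CT$, so $G/T=O_p(T^{2/p-1})$. This is $o_p(a^2)$ when $p$ is close to $\kappa\wedge2$. By the triangle inequality, replacing $x$ with $x'$ changes $J_{n,i}^{1/2}$ by $o_p(1)$, as required.

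In particular $\sum_jb_j^2$ is tight under $\PP'$. Substituting $\xi_j=d_j^2b_j+d_j\xi_j'$ and using Lenglart's inequality shows that $M_n$ and $\Xi_n$, and hence $\log\mathcal D_n$, are tight under $\PP'$. As $\E[\mathcal D_n;\mathcal D_n>K]=\PP'(\mathcal D_n>K)$, the sequence $(\mathcal D_n)$ is uniformly integrable.

Now fix $u$, and let $(J,M,\Xi)$ be any subsequential limit under $\PP$. For bounded continuous $\varphi$ we have shown that $\E[\varphi(J_n)\mathcal D_n]\to\E\varphi(J)$. By \eqref{eq:logD} and uniform integrability,
\[
\E\big[e^{u\cdot M+\gamma\cdot\Xi}\bigm|J\big]=\exp\Big(\frac12\sum_iu_i^2J_i+\sum_i\pi_i\gamma_i^2\Big).
\]
Almost surely this holds for all rational $(u,\gamma)$, which determines the conditional law.
\end{proof}

\begin{lemma}\label{lem:cont}
If $h\to0$, then
\[
J_{n,i}=\frac1{a^2}\int_0^TX_t^2I_{\{Z_t=i\}}dt+o_p(1),\qquad
M_{n,i}=\frac1a\int_0^TX_tI_{\{Z_t=i\}}dw_t+o_p(1).
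\]
\end{lemma}

\begin{proof}
For $t\in(t_{j-1},t_j]$, put $Y_t=e_{j,i}x_{j-1}\Phi_{t,t_j}\sigma_iv_i^{-1/2}=e_{j,i}x_{j-1}(1+O(h))$. This process is $(\mathcal G_t)$-predictable, with $\int_0^TY_tdw_t=aM_{n,i}$ and $\int_0^TY_t^2dt=a^2J_{n,i}$. Moreover,
\[
\int_0^T(Y_t-X_tI_{\{Z_t=i\}})^2dt\le C\sum_j\int_{t_{j-1}}^{t_j}(X_t-x_{j-1})^2dt+Ch\sum_j(s_j+h^2)x_{j-1}^2 .
\]
Since $\E[(X_t-x_{j-1})^2\mid\mathcal F_{t_{j-1}}]\le C(h^2x_{j-1}^2+h)$, Lemma \ref{lem:size} shows that the right side is $O_p(ha^2)$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:class}
Let $\kappa<2$. Then $\PP(\tilde N=N)\to1$ and, for $i\in S$,
\[
a(\tilde\beta_{i,n}-\beta_i)=-\frac{M_{n,i}}{\omega_iJ_{n,i}}+o_p(1),\qquad
(a\,\mathrm{se}_{i,n})^{-2}=\omega_i^2J_{n,i}+o_p(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.}
If $\bar h>0$, there is no thinning for large $n$. If $\bar h=0$, the thinned step tends to zero and the horizon changes by less than one step. By Lemma \ref{lem:cont} and stationarity, thinning then changes $(J_n,M_n)$ by $o_p(1)$. So we may assume $c/\log T\le h\le C$.

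By Lemmas \ref{lem:size} and \ref{lem:stable}, $a^{-2}h\sum_jx_{j-1}^2$ is tight in $(0,\infty)$. Hence, with probability arbitrarily close to one, $\vartheta$ takes one of boundedly many deterministic values of order $a/\log T$. It suffices to treat a deterministic $\vartheta$ of this order; this is Le Cam's discretization device.

\emph{Step 2: the large observations carry the information.}
Let $\K_i=\{j\in\K:e_{j,i}=1\}$. Define $J_{n,i}'$ and $M_{n,i}'$ by restricting the sums in $J_{n,i}$ and $M_{n,i}$ to $\K_i$. Since $\mu_i$ has no atom at zero,
\begin{equation}\label{eq:small}
\E(M_{n,i}-M_{n,i}')^2=\E(J_{n,i}-J_{n,i}')\le\mu_{n,i}[0,\vartheta/a]\to0.
\end{equation}
Take $m$ disjoint blocks of $\lfloor n/m\rfloor$ consecutive indices. By Lemma \ref{lem:stable}, the contribution of each block to $J_{n,i}$ converges in law to $m^{-2/\kappa}J_i>0$. By \eqref{eq:small}, every block meets $\K_i$ with probability tending to one. As $m$ is arbitrary, $|\K_i|\cp\infty$.

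\emph{Step 3: classification.}
For every Borel set $B$ of Lebesgue measure $|B|$,
\begin{equation}\label{eq:dens}
\PP(s_j=1,\ A_j\in B\mid\mathcal F_{t_{j-1}})\le C|B|.
\end{equation}
Indeed, consider paths with $k\ge1$ jumps in the interval, through given states $i_0,\dots,i_k$. The joint subdensity of the ordered jump times is at most $C^k$. The derivative of $\log A_j$ in the first jump time is $\beta_{i_1}-\beta_{i_0}\ne0$. Integrating first in this time, we bound the contribution of these paths by $C^{k+1}|B|h^{k-1}/(k-1)!$. Summing over the states and over $k$ gives \eqref{eq:dens}.

Call $j\in\K$ \emph{bad} if $s_j=1$ and $A_j$ lies within $2T^{-1/2}$ of the $\mathcal F_{t_{j-1}}$-measurable set
\[
\{e^{-\beta_ih}:i\in S\}\cup\{A_l:l\in\K,\ l<j\}.
\]
By \eqref{eq:tail}, $\E|\K|\le Cn\vartheta^{-\kappa}\le C(\log T)^3$. Apply \eqref{eq:dens} to each $j\in\K$ that has at most $(\log T)^4$ predecessors in $\K$. The probability that a bad index exists is then at most
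\[
\PP\big(|\K|>(\log T)^4\big)+C\,\E|\K|\,(\log T)^4\,T^{-1/2}\to0.
\]

Since $n\le CT\log T$, we have $\max_j\sqrt{hV_j}|\xi_j|\le\log T$ with probability tending to one. On this event,
\[
\max_{j\in\K}|x_j/x_{j-1}-A_j|\le(\log T)/\vartheta=o(T^{-1/2}),
\]
because $\kappa<2$. If no index is bad, every $j\in\K$ with $s_j=1$ is therefore isolated. All members of $\K_i$ are joined to each other. Different $\K_i$ are not joined, since the numbers $e^{-\beta_ih}$ are at least $c/\log T$ apart. Thus $\tilde N=N$ and $C_i=\K_i$ for all $i$, with probability tending to one.

\emph{Step 4: expansion.}
On this event, \eqref{eq:AR} gives
\[
\tilde A_i=e^{-\beta_ih}+\frac{h\sqrt{v_i}}a\,\frac{M_{n,i}'}{J_{n,i}'},\qquad
\frac{\tilde v_i}{v_i}=\frac1{|\K_i|}\Big(\sum_{j\in\K_i}\xi_j^2-\frac{(M_{n,i}')^2}{J_{n,i}'}\Big).
\]
The event $\{j\in\K_i\}$ belongs to $\mathcal G_{t_{j-1}}$. Hence the selected $\xi_j$ form an initial segment of an i.i.d.\ standard normal sequence. The strong law and $|\K_i|\cp\infty$ give $\tilde v_i/v_i\cp1$. The claims now follow from \eqref{eq:small}, Lemma \ref{lem:mixed} and $e^{-2\beta_ih}/v_i\to\omega_i^2$.
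\end{proof}

\subsection{Proofs of Theorem \ref{thm:lamn} and Corollary \ref{cor:minimax}}

For finite measures, write $H^2(\nu,\nu')=\frac12\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. This quantity is jointly convex and subadditive, and
\begin{equation}\label{eq:gauss}
H^2\big(N(m,v),N(m',v')\big)\le C\min\Big\{1,\ \frac{(m-m')^2}v+\Big(\frac{v'}v-1\Big)^2\Big\}.
\end{equation}
We use the following criterion \cite[Section V.4]{JS}.

\smallskip
\noindent(H) \emph{Let $P_n,P_n'$ be laws of Markov chains $(y_j)_{j=0}^n$ with kernels $p_n,p_n'$. Suppose that the total variation distance between their initial laws tends to zero, and that $\sum_{j=1}^nH^2(p_n(y_{j-1},\cdot),p_n'(y_{j-1},\cdot))\to0$ in $P_n$-probability. Then $\|P_n-P_n'\|_{\rm TV}\to0$.}
\smallskip

Put $\beta'=\beta+u_n/a$. Given $Z$, the variable $X_0$ is centered Gaussian with variance $\int_{-\infty}^0\Phi_{s,0}^2\sigma_{Z_s}^2ds$. By dominated convergence, this variance is almost surely continuous in the drift vector at $\beta$. So the laws of $(X_0,Z_0)$ under $\PP_{\beta'}$ and $\PP_\beta$ merge in total variation.

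Define
\[
\I_n=\diag\big((a\,\mathrm{se}_{i,n})^{-2}\big),\qquad \Delta_n=\I_n\,a(\tilde\beta_n-\beta).
\]
These are $\mathcal O_n^X$-measurable. By Lemma \ref{lem:class},
\begin{equation}\label{eq:central}
\Delta_{n,i}=-\omega_iM_{n,i}+o_p(1),\qquad \I_n=\diag(\omega_i^2J_{n,i})+o_p(1),
\end{equation}
so Lemma \ref{lem:mixed} gives their limit law. If $\bar h=0$, then \eqref{eq:lamn} on $\mathcal O_n^c$ follows from Girsanov's formula and Lemma \ref{lem:cont}. It remains to treat the sampled experiments.

\subsubsection{Intervals with a switch are negligible}

Let $\tilde\PP$ have density $\mathcal E_n(\tilde u)$ with respect to $\PP$, where
\[
\tilde u_i=\frac{a\,(e^{-\beta_i'h}-e^{-\beta_ih})}{h\sqrt{v_i}}=-\omega_iu_{n,i}+o(1).
\]
Under $\tilde\PP$, the only change in \eqref{eq:AR} is that $A_j$ becomes $e^{-\beta_i'h}$ on $\{e_{j,i}=1\}$. In particular $(x_j,z_j)$ is a Markov chain. By Lemma \ref{lem:mixed}, $\tilde\PP$ is contiguous to $\PP$. We claim that
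\begin{equation}\label{eq:tv}
\|\tilde\PP-\PP_{\beta'}\|_{\rm TV}\to0\quad\text{on }\mathcal O_n^{X,Z}.
\end{equation}
Let $H_n^2(x,i)$ be the squared Hellinger distance between the two transition laws from $(x,i)$. By (H) and contiguity, it suffices to show that $\sum_jH_n^2(x_{j-1},z_{j-1})\to0$ in $\PP$-probability.

Given the path of $Z$, both transition laws are Gaussian. Their variances have ratio $1+O(h/a)$. Their means agree if $s_1=0$, and otherwise differ by at most $Ch|x|/a$. Since a switch has probability at most $Ch$, \eqref{eq:gauss} gives
\begin{equation}\label{eq:H1}
H_n^2(x,i)\le Ch^2(1+x^2)/a^2.
\end{equation}
If $\bar h=0$, the sum is therefore $O_p(h)$ by Lemma \ref{lem:size}.

Let $\bar h>0$. We show that $H_n^2(x,i)\to0$ along any sequence with $|x|\to\infty$. The event $\{s_1=0\}$ contributes $O(a^{-2})$. On $\{s_1=1\}$, write the jump times as $h\tau_1<\dots<h\tau_k$. Fix $k$, the visited states $i_0=i,\dots,i_k$, the times $\tau_2,\dots,\tau_k$ and the value of $\xi_1$. Then
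\[
x_1/x=A_1+\sqrt{hV_1}\,\xi_1/x
\]
is a smooth function of $\tau_1\in[0,\tau_2]$, where $\tau_2=1$ if $k=1$. Under either drift vector it converges in $C^1$ to the same function, a positive multiple of $\exp\{\bar h(\beta_{i_1}-\beta_{i_0})\tau_1\}$. The derivative of this limit does not vanish. The joint subdensity of $(\tau_1,\dots,\tau_k)$ converges uniformly and is at most $C^k$. By a change of variables and Scheff\'e's lemma, the two images of the measure in $\tau_1$ converge in total variation to the same limit. Dominated convergence over the fixed variables, which determine $z_1$, proves $H_n^2(x,i)\to0$.

Combining this with \eqref{eq:H1} and \eqref{eq:mu}, we find for each $\epsilon>0$
\begin{align*}
n\,\E H_n^2(x_0,z_0)&\le\frac{CT}{a^2}+C\sum_i\mu_{n,i}[0,\epsilon]+C\epsilon^{-\kappa}\sup_{|x|>\epsilon a,\,i}H_n^2(x,i)\\
&\le C\epsilon^{2-\kappa}+o(1).
\end{align*}
By stationarity, this completes the proof of \eqref{eq:tv}.

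\subsubsection{Passing to the observed data}

Let $\mathcal O_n$ be $\mathcal O_n^X$ or $\mathcal O_n^{X,Z}$. Write $\mathcal E_n=\mathcal E_n(\tilde u)$ and $\mathcal E_n'=\exp(u_n^\top\Delta_n-\frac12u_n^\top\I_nu_n)$. By \eqref{eq:central}, $\mathcal E_n-\mathcal E_n'\cp0$. Since $\mathcal E_n'$ is $\mathcal O_n$-measurable, for each $K>0$,
\[
\E\big|\E[\mathcal E_n\mid\mathcal O_n]-\mathcal E_n\big|\le2\,\E|\mathcal E_n-\mathcal E_n'\wedge K|\le2\,\E(\mathcal E_n-K)^++o(1).
\]
The left side tends to zero by uniform integrability. By \eqref{eq:tv}, the likelihood ratio in \eqref{eq:lamn} differs from $\E[\mathcal E_n\mid\mathcal O_n]$ by $o_p(1)$. It thus equals $\mathcal E_n'+o_p(1)$. As $\log\mathcal E_n'$ is tight, \eqref{eq:lamn} follows.

The experiments are therefore LAMN with an almost surely positive definite information. Corollary \ref{cor:minimax} is the local asymptotic minimax theorem for such experiments \cite[Theorem 7.12]{Hop}, applied to the loss $\ell(|\cdot|)$. \qed

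\subsection{Proof of Theorem \ref{thm:sparse}}

We may assume $h\ge1$, so $n\le T$. Given $Z$ and $x_0$, the law of $x_1$ is $N(Ax_0,v)$, with $A=\Phi_{0,h}$ and $v=\int_0^h\Phi_{s,h}^2\sigma_{Z_s}^2ds$. Primes denote the same quantities for $\beta+u_n/a$. Keeping only the first or the last unit of time in the integral shows that $v\ge c(1\vee A^2)$. Put $\eta=-\Lambda(\kappa/2)/\kappa>0$.

For large $n$ we have $|A'-A|\le Ca^{-1}e^{\eta h}A$. Since $\kappa<2$, \eqref{eq:tail} gives $\E[1\wedge(\epsilon X_0)^2\mid Z_0]\le C\epsilon^\kappa$ for all $\epsilon>0$. The variables $X_0$ and $A$ are independent given $Z_0$. Hence, by \eqref{eq:FK},
\[
\E\Big[1\wedge\frac{(A'-A)^2x_0^2}v\Big]\le\frac CT\,e^{\kappa\eta h}\,\E(A\wedge1)^\kappa
\le\frac CT\,e^{\kappa\eta h}\,\E A^{\kappa/2}\le\frac CT .
\]
Next put $r=(\log T)^2$ and split the integral defining $v$ at $(h-r)^+$. This gives
\[
|v'/v-1|\le Cr/a+CR,\qquad R:=\sum_{r-1\le k\le h}e^{\eta k}\Phi_{h-k,h}^2,
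\]
where $k$ runs over integers. Subadditivity and \eqref{eq:FK} yield $\E[1\wedge R^2]\le\E R^{\kappa/4}\le Ce^{-cr}$. By \eqref{eq:gauss} and convexity, the sum in (H) has expectation at most
\[
Cn\big(T^{-1}+r^2a^{-2}+e^{-cr}\big)\le C\big(h^{-1}+r^2T^{1-2/\kappa}+Te^{-cr}\big)\to0.
\]
The initial laws merge as before, so (H) proves the first claim.

For the second claim, choose $m$ points $u$ at mutual distances greater than $2K$. The events $\{|a(\beta_n'-\beta)-u|\le K\}$ are disjoint, so one of them has $\PP$-probability at most $1/m$. By the first claim, $\mathcal R(\beta')\ge(1-1/m)\ell(K)$. Let $m,K\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:est}}

The assertions under $\PP$ follow from Lemmas \ref{lem:mixed} and \ref{lem:class}. Let $u_n\to u$. By \eqref{eq:lamn} and Le Cam's third lemma, $(\Delta_n,\I_n)\cl(\I u+\I^{1/2}\zeta,\I)$ under $\PP_{\beta+u_n/a}$. Hence, under these laws,
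\[
a(\tilde\beta_n-\beta)-u_n=\I_n^{-1}\Delta_n-u_n\cl\I^{-1/2}\zeta .
\]
The risk therefore converges to $\E\,\ell(|\I^{-1/2}\zeta|)$, uniformly over bounded sets of $u$. \qed

\subsection{Proof of Theorem \ref{thm:gq}}

\subsubsection{Two expansions}

Fix $i$. For $z_{j-1}=i$, write \eqref{eq:AR} as
\[
x_j=e^{-\beta_ih}x_{j-1}+hr_jx_{j-1}+\varepsilon_j,\qquad
r_j=\frac{A_j-e^{-\beta_ih}}h,\quad \varepsilon_j=\sqrt{hV_j}\,\xi_j .
\]
Then $|r_j|\le Cs_j$ and $|V_j-\sigma_i^2|\le C(h+s_j)$. By Lemma \ref{lem:size},
\[
R_{n,i}:=a^{-2}{\sum}^{(i)}r_jx_{j-1}^2=O_p(1),\qquad
U_{n,i}:=a^{-2}{\sum}^{(i)}r_j^2x_{j-1}^2=O_p(1).
\]
The same lemma and Lenglart's inequality give
\begin{align*}
h{\sum}^{(i)}x_{j-1}^2&=a^2\big(J_{n,i}+o_p(1)\big),&
{\sum}^{(i)}x_{j-1}\varepsilon_j&=a\big(\sigma_iM_{n,i}+o_p(1)\big),\\
{\sum}^{(i)}r_jx_{j-1}\varepsilon_j&=O_p(a\sqrt h),&
h^{-1}{\sum}^{(i)}\varepsilon_j^2&=\sigma_i^2\big(n_i+\sqrt n\,\Xi_{n,i}\big)+O_p(nh).
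\end{align*}
Now $1-h\hat\beta_{i,n}$ is the least squares slope of $x_j$ on $x_{j-1}$, and $(1-e^{-\beta_ih})/h=\beta_i-h\beta_i^2/2+O(h^2)$. Therefore
\begin{equation}\label{eq:beta}
a(\hat\beta_{i,n}-\beta_i)=-\sigma_i\frac{M_{n,i}}{J_{n,i}}-ha\Big(\frac{\beta_i^2}2+\frac{R_{n,i}}{J_{n,i}}\Big)+o_p(1+ha).
\end{equation}
The residual sum of squares is
\[
hn_i\hat\sigma_{i,n}^2={\sum}^{(i)}(\varepsilon_j+hr_jx_{j-1})^2-
\frac{\big(\sum^{(i)}x_{j-1}\varepsilon_j+ha^2R_{n,i}\big)^2}{\sum^{(i)}x_{j-1}^2},
\]
and the last fraction is $O_p(h+h^3a^2)$. Put $\rho_n=ha^2/\sqrt n$. Since $nh^2\to0$ and $a\sqrt{h/n}=\rho_n^{1/2}n^{-1/4}$, we obtain
\begin{equation}\label{eq:sigma}
\frac{n_i}{\sqrt n}(\hat\sigma_{i,n}^2-\sigma_i^2)=\sigma_i^2\,\Xi_{n,i}+\rho_nU_{n,i}+o_p(1+\rho_n).
\end{equation}

\subsubsection{Sufficiency}

Suppose that $\rho_n\to0$. Then $(ha)^2=\rho_n\sqrt{nh^2}\to0$. By \eqref{eq:beta} and \eqref{eq:sigma}, the $i$-th pair in \eqref{eq:clt} equals
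\[
\big(-M_{n,i}/\sqrt{J_{n,i}},\ \Xi_{n,i}/\sqrt{2\pi_i}\big)+o_p(1).
\]
So Lemma \ref{lem:mixed} gives \eqref{eq:clt}. If $\kappa\ge1$, then $a\le T$ and $\rho_n\le(nh^2)^{3/2}\to0$, which proves the first assertion.

Let $\kappa<2$ from now on. The three quantities in (1), (2) and (3) are positive powers of $\rho_n$, $ha$ and $\rho_n/\sqrt n$, respectively. The ``if'' parts thus follow from the previous paragraph, \eqref{eq:beta} and \eqref{eq:sigma}.

\subsubsection{Necessity}

We first show that $U_{n,i}$ is tight in $(0,\infty)$. The first half of the sample contributes to $J_{n,i}$ a term converging in law to $2^{-2/\kappa}J_i>0$. The indices with $|x_{j-1}|\le\epsilon a$ contribute at most $C\epsilon^{2-\kappa}+o(1)$ in expectation. Hence the stopping index $l=\min\{j:|x_j|>\epsilon a\}$ satisfies
\[
\lim_{\epsilon\to0}\liminf_n\PP(l\le n/2)=1.
\]

Let $t_l+\varsigma$ be the first time after $t_l$ at which $Z$ jumps out of state $i$, and let $(t_{j-1},t_j]$ contain it. Given $\mathcal F_{t_l}$, the variable $\varsigma$ has one of $N$ fixed absolutely continuous laws. So $(t_j-t_l-\varsigma)/h$ converges in law to a uniform variable on $(0,1)$. On $\{l\le n/2\}$, outside an event of vanishing probability, $j\le n$ and this is the only jump in $(t_{j-1},t_j]$. In that case
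\[
z_{j-1}=i,\qquad |r_j|\ge c\,\frac{t_j-t_l-\varsigma}h,\qquad |x_{j-1}|\ge e^{-\beta_N\varsigma}\epsilon a-O_p(1).
\]
Thus $U_{n,i}\ge r_j^2x_{j-1}^2/a^2$ is bounded away from zero in probability.

Dividing \eqref{eq:sigma} by $\sqrt n$ now gives the rest of (3).

For (1), suppose that $\rho_n\to\rho\in(0,\infty]$ along a subsequence. If $\rho=\infty$, the volatility entries in \eqref{eq:clt} tend to infinity by \eqref{eq:sigma}. If $\rho<\infty$, they converge along a further subsequence to $(\Xi_i+\rho U_i/\sigma_i^2)/\sqrt{2\pi_i}$, with $U_i>0$ almost surely. This variable is strictly larger than the standard normal variable $\Xi_i/\sqrt{2\pi_i}$. Comparing the expectations of their arctangents shows that it is not standard normal.

For (2), take $i=N$. Since $\beta_N$ is the largest coefficient, $r_j\ge0$ and hence $R_{n,N}\ge0$. The bracket in \eqref{eq:beta} is then at least $\beta_N^2/2>0$. If $ha$ has a positive finite subsequential limit, the same comparison excludes the limit law $\I(0)^{-1/2}\zeta$. Along any sequence with $ha\to\infty$, we have $a(\hat\beta_{N,n}-\beta_N)\cp-\infty$. \qed

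\begin{thebibliography}{99}

\bibitem{BGM} J.-B. Bardet, H. Gu\'erin and F. Malrieu, Long time behavior of diffusions with Markov switching, \emph{ALEA}, \textbf{7} (2010), 151--170.

\bibitem{BJMW} K. Bartkiewicz, A. Jakubowski, T. Mikosch and O. Wintenberger, Stable limits for sums of dependent infinite variance random variables, \emph{Probability Theory and Related Fields}, \textbf{150} (2011), 337--372.

\bibitem{C1} Y. Cheng, Ergodicity and high-frequency inference for hybrid switching L\'evy-driven stochastic differential equations, arXiv:2607.00330, 2026.

\bibitem{C2} Y. Cheng, Filter stability and local asymptotic normality for hidden switching diffusions, arXiv:2612.21780, 2026.

\bibitem{CM} Y. Cheng and H. Masuda, Statistical inference for ergodic diffusion with Markovian switching, arXiv:2410.11333, 2024.

\bibitem{DH} R. A. Davis and T. Hsing, Point process and partial sum convergence for weakly dependent random variables with infinite variance, \emph{Annals of Probability}, \textbf{23} (1995), 879--917.

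\bibitem{DKL} R. A. Davis, K. Knight and J. Liu, M-estimation for autoregressions with infinite variance, \emph{Stochastic Processes and their Applications}, \textbf{40} (1992), 145--180.

\bibitem{dSY} B. de Saporta and J.-F. Yao, Tail of a linear diffusion with Markov switching, \emph{Annals of Applied Probability}, \textbf{15} (2005), 992--1018.

\bibitem{GG} A. Gloter and E. Gobet, LAMN property for hidden processes: the case of integrated diffusions, \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, \textbf{44} (2008), 104--128.

\bibitem{Gol} C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, \emph{Annals of Applied Probability}, \textbf{1} (1991), 126--166.

\bibitem{GPR} A. Gushchin, I. Pavlyukevich and M. Ritsch, Drift estimation for a L\'evy-driven Ornstein--Uhlenbeck process with heavy tails, \emph{Statistical Inference for Stochastic Processes}, \textbf{23} (2020), 553--570.

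\bibitem{GIY} X. Guyon, S. Iovleff and J.-F. Yao, Linear diffusion with stationary switching regime, \emph{ESAIM: Probability and Statistics}, \textbf{8} (2004), 25--35.

\bibitem{Hop} R. H\"opfner, \emph{Asymptotic Statistics: With a View to Stochastic Processes}, De Gruyter, 2014.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer, 2003.

\bibitem{Jeg} P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal, \emph{Sankhy\=a, Series A}, \textbf{44} (1982), 173--212.

\bibitem{JL} S. Johansen and T. Lange, Least squares estimation in a simple random coefficient autoregressive model, \emph{Journal of Econometrics}, \textbf{177} (2013), 285--288.

\bibitem{LY} L. Le Cam and G. L. Yang, On the preservation of local asymptotic normality under information loss, \emph{Annals of Statistics}, \textbf{16} (1988), 483--520.

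\end{thebibliography}

\end{document}
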